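\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\newtheorem{fact}{Fact}

\begin{document}

\title{A Short Route to Convex Hulls and Triangulations
of Planar Point Sets on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Let each node of a congested $n$-clique hold $n$ points of a planar
$n^2$-point set with $O(\log n)$-bit coordinates and no three points
collinear. Jansson, Levcopoulos, Lingas, and Polishchuk showed that the
convex hull of the set can be found in $O(\min\{h,\log n\})$ rounds,
where $h$ is the number of hull vertices, and a triangulation in
$O(\log^2 n)$ rounds. We give a short proof of both results, with a
deterministic bound of $O(1)$ rounds in each case. Constant-round
algorithms were already known for coarse grained multicomputers; our
contribution is the simplicity of the argument. Both constructions
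follow from one elementary lemma on step functions, and the only
results we quote are Lenzen's routing and sorting theorems.
\end{abstract}

\section{Introduction}

In the \emph{congested clique} of Lotker \emph{et al.}~\cite{LPPP},
nodes numbered $1,\dots,n$ work in synchronous rounds. During a round,
one message of $O(\log n)$ bits may travel from every node to every
other node. Only rounds are counted, and local computation is free.
Problems known to take $O(1)$ deterministic rounds in this model
include routing, sorting~\cite{L}, and minimum spanning tree~\cite{N}.

Jansson, Levcopoulos, Lingas, and Polishchuk~\cite{JLLP} studied
geometric problems in the model. The input is a set $S$ of $n^2$ points
in the plane with $O(\log n)$-bit coordinates, $n$ points per node. As
in their paper, $S$ is in general position; we need only that no three
of its points are collinear. The \emph{convex hull} problem asks for
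the vertices of the smallest convex polygon containing $S$, stored in
clockwise order at consecutive nodes in batches of at most $n$. The
\emph{triangulation} problem asks for a maximal set of non-crossing
segments with endpoints in $S$, stored $O(n)$ per node. Their main
results are bounds of $O(\min\{h,\log n\})$ rounds for a hull with $h$
vertices and $O(\log^2 n)$ rounds for a triangulation. The logarithmic
hull bound comes from a binary search for the common tangent of every
pair of local hulls. The triangulation uses two nested recursions.

Faster algorithms are known in related models. Diallo, Ferreira,
Rau-Chaplin, and Ub\'eda~\cite{DFRU} solve both problems for
$N\ge p^{1+\varepsilon}$ points in $O(1)$ communication phases on a
$p$-processor coarse grained multicomputer. They merge local hulls by
searching for supporting lines and then triangulate the polygons left
between hulls. Goodrich~\cite{G} gives randomized hull algorithms in
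the BSP model. For $N=n^2$ and $p=n$, a phase in which each processor
sends and receives $O(N/p)$ words can be simulated by Lenzen's routing.
We therefore do not claim the constant bounds as new.

Our contribution is a short, self-contained proof of these bounds, and
hence of the two main results of~\cite{JLLP}. It involves no tangent
search, no recursion, and no randomization. Suppose that each node
holds a function of time that changes at most $n$ times. After one
sort, time can be cut into $n$ intervals so that node $j$ knows
\emph{all} the functions on the $j$th interval (Lemma~\ref{lem:split}).
We use this twice.
\begin{itemize}
\item For the hull, time is a rotating direction, and the function of
a node is its extreme point in that direction.
\item For the triangulation, time is depth below the upper hull, and
the function of a node is its leftmost and rightmost point within that
depth.
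\end{itemize}

The ingredients have precedents. Lemma~\ref{lem:split} is an abstract
form of the slab step in the lower envelope algorithm of Dehne, Fabri,
and Rau-Chaplin~\cite{DFR}, and our hull procedure is essentially the
dual of that algorithm. Our triangulation joins each point to its
nearest shallower point on either side. A rule of this kind was used by
Merks~\cite{M} for point sets, and by Berkman, Schieber, and
Vishkin~\cite{BSV} for monotone polygons, through the all nearest
smaller values problem. He and Huang~\cite{HH} solve the latter problem
in three BSP supersteps. What we add is the observation that the lemma
which gives the hull also gives the triangulation, so that no separate
algorithm for polygons or for nearest smaller values is needed.

The paper~\cite{JLLP} also contains an independent result on Voronoi
diagrams of random points. Its proof is already short, and we include
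it in Section~\ref{sec:vor} only for completeness.

\section{Preliminaries}

We assume $n\ge2$. A \emph{word} is a string of $O(\log n)$ bits. To
\emph{broadcast} a word is to send it to all nodes, which takes one
round. Let $G$ be the set of all points whose coordinates fit the input
format. Then $S\subseteq G$ and $|G|=n^{O(1)}$. Every node knows $G$,
so anything defined from $G$ alone is available to all nodes without
communication.

We quote two results of Lenzen. They are the same primitives as are
used in~\cite{JLLP}, and neither involves geometry.

\begin{fact}[{\cite[Theorem 3.7]{L}}]\label{fact:route}
If each node is the source and the destination of $O(n)$ words, and the
sources know the destinations, then all words can be delivered
deterministically in $O(1)$ rounds.
\end{fact}

\begin{fact}[{\cite[Theorem 4.5]{L}}]\label{fact:sort}
Distinct one-word keys, at most $n$ per node, can be sorted
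deterministically in $O(1)$ rounds, so that node $j$ receives the keys
of ranks $(j-1)n+1,\dots,jn$, as far as they exist.
\end{fact}

Lenzen states these results for $n$ items per node. For sorting, pad
with large dummy keys. For routing, let the sources send $n$ words at a
time, and let each destination, once told the counts, admit $n$ of them
at a time.

A function $f$ on $\{0,\dots,m\}$ \emph{changes at time} $t\ge1$ if
$f(t)\ne f(t-1)$.

\begin{lemma}\label{lem:split}
Let $m=n^{O(1)}$ be known to all nodes. Suppose that each node $i$
holds a word-valued function $f_i$ on $\{0,\dots,m\}$ that changes at
most $n$ times. In $O(1)$ rounds, the nodes can agree on times
$0=t_0\le t_1\le\dots\le t_n=m$ and let each node $j$ learn $f_i(t)$
for all $i$ and all $t\in[t_{j-1},t_j]$. For each $j$, at most $3n$ of
these values are distinct.
\end{lemma}

\begin{proof}
Node $i$ makes a record $(t,i,f_i(t))$ for each time $t$ at which $f_i$
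changes. Sort the records lexicographically by Fact~\ref{fact:sort}.
Each node $j<n$ broadcasts as $t_j$ the latest time in the records it
received, or $m$ if it received none. Then each node $i$ sends
$f_i(t_{j-1})$ and $f_i(t_j)$ to each node $j$.

Records at nodes before $j$ have time at most $t_{j-1}$, and records at
nodes after $j$ have time at least $t_j$. So node $j$ knows the $2n$
values at the ends of its interval, and its at most $n$ records include
every change strictly inside it. \qed
\end{proof}

\section{An $O(1)$-round Algorithm for Convex Hull on Congested Clique}
\label{sec:hull}

A point of a set is \emph{extreme} in direction $u$ if it maximizes the
inner product with $u$. As $u$ makes one clockwise turn, the extreme
point of a finite set visits the vertices of its hull once each, in
clockwise order. A vertex is the unique extreme point exactly on the
open arc between the outer normals of its two edges.

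Finitely many directions suffice to follow this motion. Call a
direction \emph{critical} if it is perpendicular to a line through two
points of $G$. The critical directions cut the circle of directions
into $m\le|G|^2$ open arcs. Fix one direction in each arc, name them
$u_1,\dots,u_m$ in clockwise order, and put $u_0=u_m$. In each
direction $u_t$, every nonempty subset of $G$ has a unique extreme
point. Let $f_i(t)$ be this point for the batch of node $i$, and let
$f(t)$ be this point for $S$. Then $f(t)$ is the extreme point of
$\{f_1(t),\dots,f_n(t)\}$ in direction $u_t$.

\medskip\noindent
{\bf procedure} $Hull(S)$\\
{\em Input}: The set $S$, held $n$ points per node.\\
{\em Output}: The hull vertices in clockwise order, at most $n$ per node.
\begin{enumerate}
\item Apply Lemma~\ref{lem:split} to $f_1,\dots,f_n$.
\item Each node $j$ computes $f$ on $[t_{j-1},t_j]$. In order of time,
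it lists $f(t)$ for each $t\in(t_{j-1},t_j]$ at which $f$ changes.
\item The nodes broadcast the lengths of their lists. The $r$th point
in the concatenation of the lists is routed to node $\lceil r/n\rceil$.
\end{enumerate}

The hull of a batch has at most $n$ vertices, so $f_i$ changes at most
$n$ times and the lemma applies. The arc on which a hull vertex of $S$
is extreme has critical endpoints, so it contains some $u_t$. Hence $f$
changes to each hull vertex exactly once, in clockwise order. The
intervals $(t_{j-1},t_j]$ partition the times $1,\dots,m$, so the
concatenated lists are the required output. By the lemma, each list has
at most $3n$ points, and Step~3 takes $O(1)$ rounds by
Fact~\ref{fact:route}. This proves the first theorem.

\begin{theorem}\label{thm:hull}
Let $S$ be a set of $n^2$ points in the plane with $O(\log n)$-bit
coordinates and no three collinear, held $n$ per node on a congested
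$n$-clique. The procedure $Hull(S)$ computes the convex hull of $S$
deterministically in $O(1)$ rounds.
\end{theorem}

\section{Point Set Triangulation in $O(1)$ Rounds on Congested Clique}
\label{sec:tri}

Take the $x$-axis in a fixed non-critical direction, so that all points
have distinct $x$-coordinates. (Messages still use the original
encoding of the points.) The \emph{chain} of a subset of $S$ is the
polygonal path through its points from left to right. The \emph{upper
hull} is the chain of those hull vertices that lie on or above the line
through the leftmost and rightmost points of $S$. The idea is to start
with the upper hull and insert the other points into the chain,
shallowest first. Each insertion lowers the chain across one triangle.

To define the insertion times, number all triples $(p,a,b)\in G^3$ with
$a\ne b$ by $1,\dots,m$, in nondecreasing order of the distance from
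$p$ to the line $ab$. Ties are broken by a fixed rule, and now
$m\le|G|^3$. Put $\tau(p)=0$ if $p$ is a vertex of the upper hull. For
any other $p\in S$, let $\tau(p)$ be the number of $(p,a,b)$, where $a$
and $b$ are the left and right ends of the upper hull edge above $p$.
Let $C_t$ be the chain of $\{p\in S:\tau(p)\le t\}$. Thus $C_0$ is the
upper hull, $C_m$ is the chain of $S$, and at most one point is
inserted at each time $t\ge1$.

\begin{lemma}\label{lem:chains}
The edges of $C_0,\dots,C_m$ do not cross, and they divide the region
between $C_0$ and $C_m$ into triangles.
\end{lemma}

\begin{proof}
Suppose that $p$ is inserted at time $t\ge1$, so that an edge $\ell r$
of $C_{t-1}$ is replaced by $\ell p$ and $pr$. Let $ab$ be the upper
hull edge above $p$. Since $a$ and $b$ are vertices of $C_{t-1}$, each
of $\ell$ and $r$ is either an end of $ab$ or a point below $ab$
inserted before $p$. So neither $\ell$ nor $r$, and hence no point of
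the segment $\ell r$, is farther from the line $ab$ than $p$ is.
Therefore $p$ lies on or below this segment, and strictly below it by
general position.

It follows that $C_t$ is obtained by lowering $C_{t-1}$ across the
triangle $\ell pr$. Apart from $\ell$ and $r$, the two new edges lie
strictly below $C_{t-1}$, while by induction all earlier edges lie on
or above it. Thus each insertion adds one triangular face and no
crossing. \qed
\end{proof}

With the $y$-axis reversed, the same construction triangulates the part
of the convex hull below $C_m$. The two constructions lie on opposite
sides of $C_m$ and have only its edges in common. Their union is a
plane graph on $S$ whose bounded faces are triangles covering the
convex hull, that is, a triangulation of $S$. It remains to compute the
edges of the chains.

\medskip\noindent
{\bf procedure} $Chains(S)$\\
{\em Input}: The set $S$, held $n$ points per node.\\
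{\em Output}: The edges of a triangulation of $S$, $O(n)$ per node.
\begin{enumerate}
\item Sort $S$ from left to right, using positions in the left-to-right
order of $G$ as keys. Each node $i$ obtains a block $B_i$ and
broadcasts its first and last point.
\item Run $Hull(S)$ and route each upper hull vertex to the node whose
block contains it. Each node broadcasts its first and last upper hull
vertex, if it has any. Node $i$ now knows the upper hull above $B_i$,
and computes $\tau$ on $B_i$.
\item Let $B_i(t)=\{p\in B_i:\tau(p)\le t\}$. Node $i$ outputs the set
of edges that occur in the chains of $B_i(0),\dots,B_i(m)$.
\item Let $g_i(t)$ consist of the first and last point of $B_i(t)$, or
be a blank if $B_i(t)$ is empty. Apply Lemma~\ref{lem:split} to
$g_1,\dots,g_n$.
\item For each $t\in(t_{j-1},t_j]$, node $j$ outputs the edges between
different blocks that belong to $C_t$ but not to $C_{t-1}$. Node $1$
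also outputs the edges of $C_0$ between different blocks.
\item Repeat Steps 2--5 with the $y$-axis reversed, leaving out the
edges of $C_m$, which can be recognized from Step~1.
\end{enumerate}

Steps 1 and 2 take $O(1)$ rounds by Facts~\ref{fact:route}
and~\ref{fact:sort} and Theorem~\ref{thm:hull}. The set $B_i(t)$ grows
at most $n$ times, so Lemma~\ref{lem:split} applies in Step~4.

The edges of $C_t$ within $B_i$ are exactly those of the chain of
$B_i(t)$, and Step~3 finds them locally. The other edges of $C_t$ join
the last point of a nonempty $B_i(t)$ to the first point of the next
nonempty $B_k(t)$. They can be read off from $g_1(t),\dots,g_n(t)$, so
Step~5 is local as well. An edge that leaves the chain never returns,
so every edge is output exactly once. Finally, the edges output by one
node do not cross, and their endpoints lie among the $O(n)$ points of
its block and of the values it obtained from Lemma~\ref{lem:split}. By
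planarity there are $O(n)$ such edges. This proves the second theorem.

\begin{theorem}\label{thm:tri}
Let $S$ be a set of $n^2$ points in the plane with $O(\log n)$-bit
coordinates and no three collinear, held $n$ per node on a congested
$n$-clique. The procedure $Chains(S)$ computes a triangulation of $S$
deterministically in $O(1)$ rounds.
\end{theorem}

\section{On the Voronoi Diagram of Random Points on Congested Clique}
\label{sec:vor}

The \emph{Voronoi diagram} of $S$ partitions the plane according to the
nearest point of $S$. The following theorem and its grid argument are
due to Jansson \emph{et al.}~\cite{JLLP}; we only replace their
Chernoff bounds by direct estimates. A \emph{random point} of the unit
square has two independent, uniform $b$-bit binary fractions as
coordinates, where $\log_2 n\le b=O(\log n)$.

\begin{theorem}[\cite{JLLP}]
Let $n^2$ independent random points of the unit square be held $n$ per
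node on a congested $n$-clique. With probability at least $1-2ne^{-n}$,
their Voronoi diagram within the square can be computed in $O(1)$
rounds.
\end{theorem}

\begin{proof}
Let $k$ be the power of two with $\sqrt n/2<k\le\sqrt n$. Divide the
square into $k\times k$ equal half-open cells and assign them to
distinct nodes. A random point falls in a given cell with probability
between $1/n$ and $4/n$. So the cell is empty with probability at most
$(1-1/n)^{n^2}\le e^{-n}$, and it receives $12n$ or more points with
probability at most
\[
\binom{n^2}{12n}\Bigl(\frac4n\Bigr)^{12n}
\le\Bigl(\frac e3\Bigr)^{12n}\le e^{-n}.
\]
With probability at least $1-2ne^{-n}$, neither happens for any cell.
Then every location in a cell $Q$ is within distance $\sqrt2/k$ of an
input point, while its distance from any input point outside the
$5\times5$ array of cells centered at $Q$ is at least $2/k$. The points
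in this array thus determine the diagram within $Q$. Deliver them to
the node of $Q$ by Fact~\ref{fact:route}: each node sends at most $25n$
points and receives at most $300n$. The rest is local. \qed
\end{proof}

\section{Concluding Remarks}

The hull procedure consists of one sort, three rounds of direct
messages, and one routing step that packs the output. Some form of
sorting is unavoidable, since the clockwise hull of points $(x,x^2)$
gives the order of the numbers $x$.

Our proofs use two features of the congested clique setting: local
computation is free, and a node can receive a word from every node at
no greater cost than receiving one batch. Unlike~\cite{DFRU}, we do not
optimize local work or treat batches much smaller than the number of
nodes. Nor does the argument give a deterministic algorithm for the
Voronoi diagram of an arbitrary point set; see~\cite{JLL} for an
$O(\log n)$-round algorithm under a smoothness assumption.

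\end{document}
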